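\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{float}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\prf}{\noindent{\bf Proof. }}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\M}{\mathrm{M}}

\begin{document}

\begin{center}
\large
{\bf THE LIMIT OF REPEATEDLY IMPROVED CAUCHY RADII \\ FOR SCALAR AND MATRIX POLYNOMIALS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Cauchy radius of a monic polynomial can be improved repeatedly with the multipliers of
Rahman and Schmeisser or with those of Melman. We show that the limit does not depend on the
(normalized) matrix norm. For scalar coefficients, and for simultaneously triangularizable matrix
coefficients, it is the supremum of the moduli of the eigenvalues of the multipliers.
For scalar polynomials of any degree, the two infinite recursions reduce the Cauchy radius by
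factors of at most $2.698\ldots$ and $3.605\ldots$, respectively, and both constants are sharp.
A damped multiplier makes the scalar recursion converge to the largest modulus of the zeros.
\vskip 0.15cm
{\bf AMS(MOS) subject classification :} 30C15, 47A56, 65F15
\end{abstract}

\section{Introduction}
\label{introduction}

Let $r[p]$ be the largest modulus of the zeros of a complex polynomial
$p(z)=z^{n}+a_{n-1}z^{n-1}+\dots+a_{0}$. Cauchy (\cite{Cauchy}, \cite[\S 27]{Marden}) bounded it by
the \emph{Cauchy radius} $\rho[p]$, the positive root of
\[
z^{n}-|a_{n-1}|z^{n-1}-\dots-|a_{0}|=0 \; .
\]
The ratio $\rho[p]/r[p]$ can be as large as $1/(2^{1/n}-1) \sim n/\log 2$, but no larger
(\cite[\S 27]{Marden}).

For a matrix polynomial $P(z)=Iz^{n}+A_{n-1}z^{n-1}+\dots+A_{0}$, we write $r[P]$ for the largest
modulus of its eigenvalues, i.e., of the zeros of $\det P$. Its Cauchy radius $\rho[P]$ is defined
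with $\|A_{i}\|$ in place of $|a_{i}|$, and again $r[P] \leq \rho[P]$
(\cite{BNS}, \cite{HT}, \cite{Melman_MatPol}). We set $\rho[Iz^{n}]=0$. Throughout, the given
polynomial is monic, and matrix norms are submultiplicative and normalized by $\|I\|=1$.

Let $A_{n-k}$ and $A_{n-k-\ell}$ be the first two nonzero coefficients after the leading one.
Two multipliers $T$ are known to satisfy $\rho[TP] \leq \rho[P]$ and $\rho[PT] \leq \rho[P]$.
The first,
\begin{equation}
\label{TRS}
T(z)=Iz^{k}-A_{n-k} \; ,
\end{equation}
is due to Rahman and Schmeisser (\cite[Theorem~8.3.1]{RS}) and was extended to matrices
in~\cite[Theorem~2.2]{Melman_RS}. The second, due to Melman (\cite[Theorem~2.1]{Melman}), is
\begin{equation}
\label{TM}
T(z)=
\begin{cases}
Iz^{k+\ell}-A_{n-k}z^{\ell}-A_{n-k-\ell} & \text{if $\ell<k$} \; , \\
Iz^{2k}-A_{n-k}z^{k}+A_{n-k}^{2} & \text{if $\ell>k$} \; , \\
Iz^{2k}-A_{n-k}z^{k}-A_{n-2k}+A_{n-k}^{2} & \text{if $\ell=k$} \; .
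\end{cases}
\end{equation}
If $P$ is a binomial we take $\ell=\infty$, in which case the two inequalities are obvious, and if
$P$ is a monomial we take $T=I$.

It was proposed in~\cite{Melman} to use these multipliers recursively, and five levels were computed
there for several examples. In some of them the radii seem to level off above $r[P]$.
For $n=1$, the recursion with~(\ref{TRS}) converges to $r[P]$ by Gelfand's formula
(cf.~\cite{Melman_comp}), but we are not aware of a study of the limit in general. We ask what this
limit is, and how much can be gained by running the recursion forever.

We show that the limit does not depend on the norm. When the coefficients are scalars, or
simultaneously triangularizable matrices, it is determined by the eigenvalues that the multipliers
themselves introduce. For scalar polynomials we then find that the total gain is at most a factor of
$2.698\ldots$ with~(\ref{TRS}) and of $3.605\ldots$ with~(\ref{TM}), whatever the degree, and that
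these constants cannot be lowered. The largest ratio of the limit to $r[p]$ is $n$ with~(\ref{TRS})
and, for all sufficiently large $n$, it is $\sqrt{n(n+1)/2}$ with~(\ref{TM}). Finally, a damped
version of~(\ref{TRS}) yields radii that decrease to $r[p]$ for every scalar polynomial.

Our starting point is that the recursion expands the reciprocal of the reverse polynomial into an
infinite product. For scalars and the multiplier~(\ref{TRS}), this is the power product expansion
$\prod (1+c_{k}w^{k})$ of Ritt (\cite{Ritt}), whose radius of convergence was studied further
in~\cite{GK} and~\cite{KL}. The method of estimating the factors from the logarithm of the product
comes from that work.

Section~\ref{matrixpolynomials} describes the limit for matrix polynomials. The sharp constants and
the damped multiplier for scalar polynomials are in Section~\ref{scalarpolynomials}.

\section{Limit of the Cauchy radii for matrix polynomials}
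\label{matrixpolynomials}

By a \emph{recursion} for $P$ we mean a sequence $P_{0}=P,P_{1},P_{2},\dots$ in which $P_{j+1}$ is
$T_{j}P_{j}$ or $P_{j}T_{j}$, where $T_{j}$ is the multiplier~(\ref{TRS}) or~(\ref{TM}) of $P_{j}$.
In this section the side and the type of multiplier may be chosen freely at each level $j$.
The radii $\rho[P_{j}]$ are nonincreasing, and the following theorem describes their limit.

\begin{theorem}
\label{Theorem_limit}
Let $(P_{j})$ be a recursion, with multipliers $T_{j}$, for a monic matrix polynomial $P$, and let
$L=\lim_{j} \rho[P_{j}]$. Then the following holds.
\newline {\bf (1)} $L$ is the same for all matrix norms, and $L=\limsup_{j} \rho[T_{j}]$.
\newline {\bf (2)} $L \geq r[P]$, and $L \geq r[T_{j}]$ for every $j$.
\newline {\bf (3)} If the coefficients of $P$ are simultaneously triangularizable, in particular if
they commute or are scalars, then
\[
L=\lim_{j \to \infty} r[P_{j}]=\sup_{j \geq 0} r[T_{j}]=\limsup_{j \to \infty} r[T_{j}] \; .
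\]
In this case, $L=r[P]$ if and only if $r[T_{j}] \leq r[P]$ for every $j$.
\end{theorem}

We need a lemma on scalar trinomials, which will be used again in Section~\ref{scalarpolynomials}.

\begin{lemma}
\label{Lemma_trinomial}
Let $g(w)=1+aw^{k}+bw^{d}$, with $k<d \leq 2k$, have no zeros in $|w|<1$. Then $|b| \leq 1$ and
$|a| \leq 2$. If $d<2k$, then $|a| \leq 1$.
\end{lemma}
\prf
Write $g(w)=\prod_{i=1}^{d}(1-\zeta_{i}w)$ with $|\zeta_{i}| \leq 1$. Then $|b| \leq 1$, and Newton's
identity $ka=-\sum \zeta_{i}^{k}$ gives $|a| \leq d/k \leq 2$. Furthermore,
$\mathrm{Re}\,(wg'/g) \leq d/2$ in $|w|<1$, which yields the classical inequality
$|wg'| \leq |dg-wg'|$, i.e.,
\[
|kaw^{k}+dbw^{d}| \leq |d+(d-k)aw^{k}| \qquad (|w| \leq 1) \; .
\]
Let $d<2k$ and $a \neq 0$. Since $k$ does not divide $d$, the sum of $w^{d}$ over the $k$ solutions of
$aw^{k}=-|a|$ is zero, so that one of them satisfies $\mathrm{Re}\,(bw^{d}) \leq 0$. At that point the
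inequality gives $k|a| \leq d-(d-k)|a|$, or $|a| \leq 1$. \qed
\vskip 0.25cm

\noindent {\bf Proof of Theorem~\ref{Theorem_limit}.}
Because $\det P_{j+1}=\det T_{j} \det P_{j}$, the sequence $r[P_{j}]$ is nondecreasing and
\begin{equation}
\label{chain}
\limsup_{j} r[T_{j}] \leq \sup_{j} r[T_{j}] \leq \lim_{j} r[P_{j}] \leq L \; .
\end{equation}
This proves part (2). If some $P_{j}$ is a monomial, then $L=0$ and the theorem is trivial, so we
assume that none is.

Let $k_{j}$ be the value of $k$ for $P_{j}$, let $d_{j}=\deg T_{j}$, and define the reverse polynomials
\[
F_{j}(w)=w^{\deg P_{j}}P_{j}(1/w) \; , \qquad G_{j}(w)=w^{d_{j}}T_{j}(1/w) \; .
\]
For a power series $H=\sum H_{i}w^{i}$ and $t>0$, set $\|H\|_{t}=\sum \|H_{i}\|t^{i}$. This quantity
is submultiplicative, and
\begin{equation}
\label{criterion}
\rho[P_{j}] \leq 1/t \iff \|F_{j}-I\|_{t} \leq 1 \iff \|F_{j}\|_{t} \leq 2 \; ,
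\end{equation}
with the same equivalences for $T_{j}$ and $G_{j}$. Moreover,
\begin{equation}
\label{schwarz}
\|H\|_{s} \leq (s/t)^{k}\|H\|_{t} \qquad \text{if $H=O(w^{k})$ and $0<s<t$} \; .
\end{equation}

Comparing~(\ref{TRS}) and~(\ref{TM}) with the expansion
$F_{j}^{-1}=I-(F_{j}-I)+(F_{j}-I)^{2}-\cdots$ shows that $G_{j}$ is the section of degree $d_{j}$ of
the power series $F_{j}^{-1}$. Therefore
\[
k_{j} \leq d_{j} \leq 2k_{j} \qquad \text{and} \qquad k_{j+1}>d_{j} \; ,
\]
and in particular $k_{j} \geq j+1$. For $h>j$ we have $F_{h}=UF_{j}V$, where $U$ and $V$ are products
that together contain each of $G_{j},\dots,G_{h-1}$ exactly once. Hence
$F_{j}=U^{-1}V^{-1}+O(w^{k_{h}})$, and letting $h \to \infty$ gives
\begin{equation}
\label{key}
\|F_{j}\|_{t} \leq \prod_{i \geq j} \|G_{i}^{-1}\|_{t} \qquad (t>0) \; .
\end{equation}
If $\|G_{i}-I\|_{t}$ is bounded in $i$ and $s<t$, then $\sum_{i}\|G_{i}-I\|_{s}$ converges
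by~(\ref{schwarz}), and $\|G_{i}^{-1}\|_{s} \leq (1-\|G_{i}-I\|_{s})^{-1}$ for large $i$.
With~(\ref{key}), we obtain
\begin{equation}
\label{implication}
\sup_{i}\|G_{i}-I\|_{t}<\infty \quad \Longrightarrow \quad
\lim_{j \to \infty}\|F_{j}-I\|_{s}=0 \;\; \text{for all $s<t$} \; .
\end{equation}

For part (1), let $1/t>L$ and $s<t$. By~(\ref{criterion}) and~(\ref{schwarz}),
$\|F_{j}-I\|_{s} \to 0$. As all matrix norms are equivalent, this remains true for any other norm,
for which the limit is therefore at most $1/s$. Letting $1/s$ decrease to $L$, and then exchanging the
two norms, shows that the limits agree. In addition,
$\|G_{j}-I\|_{s} \leq \|F_{j}^{-1}-I\|_{s} \to 0$, so that $\limsup \rho[T_{j}] \leq L$.
Conversely, if $1/t>\limsup \rho[T_{j}]$, then $\|G_{j}-I\|_{t} \leq 1$ for large $j$,
and~(\ref{implication}) gives $L \leq 1/t$.

For part (3), a similarity transformation amounts to a change of norm. By part (1) we may thus assume
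that the coefficients of $P$, and hence those of all $F_{j}$ and $G_{j}$, are upper triangular, and we
may use the $1$-norm. Let $\widehat{H}$ denote the diagonal part of $H$. The map $H \mapsto \widehat{H}$
is multiplicative on upper triangular series, so that~(\ref{key}) and~(\ref{implication}) also hold for
$\widehat{F}_{j}$ and $\widehat{G}_{j}$, with the same proofs.

Let $1/t>\limsup r[T_{j}]$ and $s<t$. For large $j$, no diagonal entry of $G_{j}$ vanishes in $|w|<t$.
Lemma~\ref{Lemma_trinomial} then gives $\|\widehat{G}_{j}-I\|_{t} \leq 3$, a bound that is obvious for
a binomial. By~(\ref{implication}), we can fix $j$ with $\|\widehat{F}_{j}-I\|_{s}<1$. Now consider the
norm $\|D^{-1}AD\|_{1}$, where $D=\mathrm{diag}(1,\varepsilon,\varepsilon^{2},\dots)$. As
$\varepsilon \to 0$, the polynomial $D^{-1}F_{j}D$ tends to $\widehat{F}_{j}$, so that
$\rho[P_{j}] \leq 1/s$ in this norm when $\varepsilon$ is small. By part (1), $L \leq 1/s$. It follows
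that $L \leq \limsup r[T_{j}]$, and equality holds throughout~(\ref{chain}). \qed
\vskip 0.25cm

\noindent {\bf Remarks.}
\begin{itemize}
\item
Under the hypothesis of part (3), $\rho[P_{j}]-r[P_{j}] \to 0$. The Cauchy radius does become exact,
but for the multiplied polynomial rather than for $P$.
\item
We do not know whether part (3) holds without triangularizability.
\end{itemize}

Although the norm has no influence on the limit, the side and the type of the multipliers can have a
large one, as the next example shows.
\vskip 0.25cm

\noindent {\bf Example 1.}
Let $E=\left(\begin{smallmatrix} 0&1 \\ 0&0 \end{smallmatrix}\right)$ and
$P(z)=(Iz+E)(Iz^{2}+E^{T})$, so that $r[P]=0$. Using~(\ref{TRS}) on the left gives $P_{2}=Iz^{6}$, and
$L=0$. Using it on the right gives, with $J=\mathrm{diag}(1,-1)$,
\[
P_{1}=Iz^{4}+E^{T}z^{2}+Jz-E \; , \qquad T_{1}=Iz^{2}-E^{T} \; , \qquad T_{2}=Iz^{3}-J \; ,
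\]
and $L \geq r[T_{2}]=1$. With~(\ref{TM}) we have $T_{0}=Iz^{2}-Ez-E^{T}$ and $\det T_{0}=z^{4}-z$, so
that $L \geq 1$ on either side.

\section{Limit of the Cauchy radii for scalar polynomials}
\label{scalarpolynomials}

In this section $p$ is a monic scalar polynomial of degree $n$, other than $z^{n}$. We write $p_{j}$,
$f_{j}$, $g_{j}$ for $P_{j}$, $F_{j}$, $G_{j}$. The \emph{RS recursion} uses~(\ref{TRS}) at every level
and the \emph{M recursion} uses~(\ref{TM}) at every level. Their limits are denoted by $L_{\RS}[p]$ and
$L_{\M}[p]$. In the M recursion $d_{j}>k_{j}$, so that $k_{j} \geq 2j+1$. Both recursions commute with
the scaling $p(z) \mapsto c^{-n}p(cz)$, for any complex $c \neq 0$.

The first theorem says how much can still be gained after level $j$, independently of the degree.

\begin{theorem}
\label{Theorem_gain}
Let $\gamma_{j}^{\RS}$ and $\gamma_{j}^{\M}$ be the suprema of $\rho[p_{j}]/L_{\RS}[p]$ and
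$\rho[p_{j}]/L_{\M}[p]$ in the respective recursions, taken over all monic scalar polynomials $p$ of all
degrees, other than monomials. Then the following holds.
\newline {\bf (1)} For every $j \geq 0$, $\gamma_{j}^{\RS}=1/t_{j}$, where $t_{j} \in (0,1)$ is defined by
\[
\prod_{i>j}\left(1-t_{j}^{\,i}\right)=\frac{1}{2} \; .
\]
In particular, $\gamma_{0}^{\RS}=2.698\ldots$.
\newline {\bf (2)} $\gamma_{0}^{\M}=1/\tau=3.605\ldots$, where $\tau \in (0,1)$ is defined by
\[
\prod_{i \geq 1}\left(1-\tau^{2^{i}-1}\right)^{2}=\frac{1}{2} \; .
\]
{\bf (3)} For $j \geq 1$, $\gamma_{j}^{\M} \leq (4j+2)^{1/(2j+1)}$. As $j \to \infty$,
\[
\gamma_{j}^{\RS}-1 \sim \frac{\log j}{j} \qquad \text{and} \qquad
\gamma_{j}^{\M}-1 \sim \frac{\log j}{2j} \; .
\]
\end{theorem}
\prf
We begin with the upper bounds and scale $p$ so that the limit is $1$. By Theorem~\ref{Theorem_limit},
no $g_{i}$ vanishes in $|w|<1$. In the RS recursion this means that
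$\|1/g_{i}\|_{t} \leq (1-t^{i+1})^{-1}$ for $t<1$. Then~(\ref{key}) gives $\|f_{j}\|_{t_{j}} \leq 2$,
i.e., $\rho[p_{j}] \leq 1/t_{j}$.

For the M recursion at level $0$, note that $\tau<0.3$, because $0.7^{2}<1/2$, and define
\[
\Phi(k)=-2\sum_{i \geq 0}\log\left(1-\tau^{2^{i}(k+1)-1}\right) \; .
\]
This function is decreasing, $\Phi(1)=\log 2$, and $\Phi(k)=-2\log(1-\tau^{k})+\Phi(2k+1)$.
We claim that every $g$ as in Lemma~\ref{Lemma_trinomial} satisfies
\begin{equation}
\label{potential}
\log\|1/g\|_{\tau}+\Phi(d+1) \leq \Phi(k) \; .
\end{equation}
If $d=2k$, then $g=(1-\zeta w^{k})(1-\zeta' w^{k})$ with $|\zeta|,|\zeta'| \leq 1$, so that
$\|1/g\|_{\tau} \leq (1-\tau^{k})^{-2}$ and~(\ref{potential}) follows. If $d<2k$, then $k \geq 2$, and
the lemma gives $x=\|g-1\|_{\tau} \leq 1.3\,\tau^{k} \leq 0.117$. Therefore
\[
\log\|1/g\|_{\tau} \leq \frac{x}{1-x} \leq 1.5\,\tau^{k} \qquad \text{and} \qquad
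\Phi(d+1) \leq \frac{2\tau^{k+2}}{(1-\tau)(1-\tau^{4})} \leq 0.3\,\tau^{k} \; .
\]
Since $\Phi(k) \geq 2\tau^{k}$, this proves~(\ref{potential}). Because $k_{i+1} \geq d_{i}+1$, we obtain
$\log\|1/g_{i}\|_{\tau} \leq \Phi(k_{i})-\Phi(k_{i+1})$. Summing over $i$ and using~(\ref{key}) yields
$\|f_{0}\|_{\tau} \leq 2$, i.e., $\rho[p] \leq 1/\tau$.

At level $j \geq 1$, set $K=2j+1$ and $t=(2K)^{-1/K}$. In both of the above cases,
$\|1/g_{i}\|_{t} \leq (1-2t^{2i+1})^{-1}$ for $i \geq j$. Hence
\[
\|f_{j}\|_{t}^{-1} \geq 1-\frac{2t^{K}}{1-t^{2}}=1-\frac{1}{K(1-t^{2})} \geq \frac{1}{2} \; ,
\]
where we have used $K(1-t^{2}) \geq K(1-36^{-1/K}) \geq 3(1-36^{-1/3})>2$. This is the bound in part (3).

For the lower bounds we prescribe the multipliers. For $i \geq 0$, consider
\[
\text{(a)} \;\; g_{i}=1-w^{i+1} \; , \quad
\text{(b)} \;\; g_{i}=\left(1-w^{2^{i+1}-1}\right)^{2} \; , \quad
\text{(c)} \;\; g_{i}=1-\tfrac{1}{2}w^{2i+1}-\tfrac{1}{2}w^{2i+2} \; .
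\]
In each case, $\phi_{j}=\prod_{i \geq j}1/g_{i}$ has nonnegative coefficients and converges in $|w|<1$.
There is a unique $x_{j} \in (0,1)$ with $\phi_{j}(x_{j})=2$, and $x_{j} \to 1$.
When applied to the series $\phi_{j}$ as if it were a reverse polynomial, rule~(\ref{TRS}) produces
$g_{j}$ in case (a). Rule~(\ref{TM}) produces $g_{j}$ in case (b), where $\ell=k$, and in case (c),
where $\ell=1$.

Let $p$ be the polynomial whose reverse is the section of degree $n$ of $\phi_{0}$, and fix $h>j$.
The first $h$ multipliers depend on finitely many coefficients only, so that their reverses are
$g_{0},\dots,g_{h-1}$ for large $n$. As $n \to \infty$, we then have
$\|f_{i}-\phi_{i}\|_{t} \to 0$ for all $i \leq h$ and $t<1$, and therefore $\rho[p_{i}] \to 1/x_{i}$.
The limit of the recursion is at most $\rho[p_{h}]$, so that the supremum in question is at least
$x_{h}/x_{j}$. Letting $h \to \infty$ shows that it is at least $1/x_{j}$. Case (a) now completes the
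proof of part (1), and case (b) with $j=0$ that of part (2).

Finally, $\prod(1-y_{i})=1/2$ with $0 \leq y_{i}<1$ implies $1/2 \leq \sum y_{i} \leq \log 2$. Thus
$x_{j}^{K}/(1-x_{j})$ stays between two positive constants, where $K=j+1$ in case (a) and $K=2j+1$ in
case (c). It follows that $1/x_{j}-1 \sim (\log K)/K$. Since $(2K)^{1/K}-1 \sim (\log K)/K$ as well,
part (3) is proved. \qed
\vskip 0.25cm

\noindent {\bf Remarks.}
\begin{itemize}
\item
Neither recursion converges to $r[p]$ if $\rho[p]>3.61\,r[p]$. After five levels of the scalar
M recursion, all remaining levels together gain a factor of at most $22^{1/11}<1.33$.
\item
The constant in part (1) is approached by the polynomials
$z^{n}+z^{n-1}+2z^{n-2}+3z^{n-3}+5z^{n-4}+7z^{n-5}+\cdots$, whose coefficients are the partition numbers.
\end{itemize}

Next, we compare the limits with $r[p]$ for a given degree. Read as a statement on power product
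expansions, part (1) below is an estimate of the kind found in~\cite{KL} and~\cite{Ritt}, and we include
it for comparison with part (2).

\begin{theorem}
\label{Theorem_loss}
Let $p$ be a monic scalar polynomial of degree $n$. Then the following holds.
\newline {\bf (1)} $L_{\RS}[p] \leq n\,r[p]$, with equality for $p(z)=(z-1)^{n}$.
\newline {\bf (2)} There is an absolute constant $n_{0}$ such that, if $n \geq n_{0}$, then
\[
L_{\M}[p] \leq \sqrt{\frac{n(n+1)}{2}}\;r[p] \; ,
\]
with equality for $p(z)=(z-1)^{n}$.
\end{theorem}
\prf
Let $z_{1},\dots,z_{n}$ be the zeros of $p$, let $s_{k}=\sum z_{i}^{k}$, and write
$\sum_{j}(g_{j}-1)=\sum_{k}c_{k}w^{k}$. Each power of $w$ occurs in at most one of the polynomials
$g_{j}-1$. Since $f_{0}g_{0}\cdots g_{j-1}=1+O(w^{j+1})$, we have the formal identity
\begin{equation}
\label{logid}
\sum_{j \geq 0}\log g_{j}=-\log f_{0}=\sum_{k \geq 1}\frac{s_{k}}{k}\,w^{k} \; .
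\end{equation}

Part (1) is trivial for $n=1$. Let $n \geq 2$ and scale $p$ so that $r[p]=1/n$. Then
$|s_{k}| \leq 2^{1-k}$ and $|c_{1}|=|s_{1}| \leq 1$. For $k \geq 2$, (\ref{logid}) gives
\[
|c_{k}| \leq \frac{1+2^{1-k}}{k}+\sum_{\nu | k, \; 1<\nu<k}\frac{|c_{k/\nu}|^{\nu}}{\nu} \; .
\]
It follows by induction that $|c_{k}| \leq 3/4$ for $k \geq 2$. Indeed, the sum is empty for
$k=2,3,5,7$. For $k=4,6,8$ the right-hand side is at most $9/32+9/32+9/64$, and for $k \geq 9$ it is
less than $0.112+(\log 4-3/4)<3/4$. Thus $r[T_{j}] \leq 1$ for all $j$, and $L_{\RS}[p] \leq 1$ by
Theorem~\ref{Theorem_limit}. For $(z-1)^{n}$, equality holds because $T_{0}=z+n$.

For part (2), set $N=\sqrt{n(n+1)/2}$. If $a_{n-1}a_{n-2} \neq 0$, then the first multiplier is
\[
T_{0}(z)=z^{2}+s_{1}z+\tfrac{1}{2}(s_{1}^{2}+s_{2}) \; .
\]
For $(z-1)^{n}$ its zeros have modulus $N$, so that only the inequality remains to be proved.
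We first show that, for $n \geq 2$, this quadratic satisfies
\begin{equation}
\label{first}
r[T_{0}] \leq N\,r[p] \; .
\end{equation}
Otherwise we can scale $p$ so that $T_{0}(1)=0$ and $|z_{i}|<1/N$ for all $i$. With $\mu=s_{1}/n$,
the equation $T_{0}(1)=0$ becomes $n(n+1)\mu^{2}+2n\mu+2=-\sum(z_{i}-\mu)^{2}$. Consequently,
\[
(n+1)\,|\mu-\omega|\,|\mu-\bar{\omega}| \leq \frac{1}{n}\sum_{i=1}^{n}|z_{i}-\mu|^{2}
\leq \frac{1}{N^{2}}-|\mu|^{2} \; ,
\]
where $\omega$ and $\bar{\omega}$ are the zeros of $n(n+1)x^{2}+2nx+2$. They satisfy $|\omega|=1/N$ and
$|\mathrm{Im}\,\omega| \geq 1/(\sqrt{2}N)$. Both distances on the left are at least $1/N-|\mu|>0$, and
the larger one is at least $|\mathrm{Im}\,\omega|$. This forces $n+1 \leq 2\sqrt{2}$, a contradiction.

Now suppose that $L_{\M}[p]>N\,r[p]$ for a sequence of polynomials with $n \to \infty$. Scale them so
that $r[p]=1/n$ and pass to a subsequence on which $s_{1} \to \sigma$. As $|s_{k}| \leq n^{1-k}$, we have
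$\|f_{0}-e^{-\sigma w}\|_{t} \to 0$ for every $t$. If $\sigma=0$, then $\rho[p] \to 0$, whereas
$L_{\M}[p]>1/\sqrt{2}$. Hence $\sigma \neq 0$, so that $a_{n-1}a_{n-2} \neq 0$ for large $n$, and the zeros
of $T_{0}$ tend to $\sigma(-1 \pm i)/2$. After another scaling, by bounded factors, we may assume that
\[
r[T_{0}]=1 \; , \qquad s_{1} \to \sqrt{2} \; , \qquad \sup_{k \geq 2}|s_{k}| \to 0 \; .
\]
We will show that, for large $n$, $r[T_{j}] \leq 1$ for all $j$. Theorem~\ref{Theorem_limit} then gives
$L_{\M}[p]=r[T_{0}]$, which contradicts~(\ref{first}).

We have $g_{0} \to 1+\sqrt{2}\,w+w^{2}$, so that, coefficientwise,
\[
-\log f_{1} \to \sum_{k \geq 2}\frac{2\cos(3\pi k/4)}{k}\,w^{k}
=\tfrac{\sqrt{2}}{3}w^{3}-\tfrac{1}{2}w^{4}+\tfrac{\sqrt{2}}{5}w^{5}-\tfrac{\sqrt{2}}{7}w^{7}
+\tfrac{1}{4}w^{8}+\cdots \; .
\]
From this we find, successively,
\[
g_{1} \to 1+\tfrac{\sqrt{2}}{3}w^{3}-\tfrac{1}{2}w^{4} \; , \quad
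g_{2} \to 1+\tfrac{\sqrt{2}}{5}w^{5}+\tfrac{1}{9}w^{6} \; , \quad
g_{3} \to 1-\tfrac{13\sqrt{2}}{42}w^{7}+\tfrac{3}{8}w^{8} \; .
\]
None of these six coefficients is zero, so that $\ell=1$ at each of these levels when $n$ is large.
From now on, $n$ is so large that $|s_{k}| \leq 0.01$ for all $k \geq 2$ and that
$|c_{3}|,\dots,|c_{8}|$ are at most
\begin{equation}
\label{six}
0.472 \; , \quad 0.501 \; , \quad 0.283 \; , \quad 0.112 \; , \quad 0.438 \; , \quad 0.376 \; ,
\end{equation}
respectively. Let $\pi_{k}^{(j)}$ be the sum of the $k$th powers of the zeros of $T_{j}$, and let
$[w^{k}]$ denote the coefficient of $w^{k}$. For $k \geq 9$, (\ref{logid}) reads
\begin{equation}
\label{ck}
c_{k}=\frac{1}{k}\Bigl(s_{k}+\sum_{j=0}^{3}\pi_{k}^{(j)}\Bigr)
+\sum_{2 \leq \nu \leq k/9}\frac{(-1)^{\nu}}{\nu}\sum_{j \geq 4}\,[w^{k}]\,(g_{j}-1)^{\nu} \; .
\end{equation}
Clearly, $|\pi_{k}^{(0)}| \leq 2$. For $j=1,2,3$ and $K=2j+1$, Newton's identities give
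$\pi_{k}^{(j)}=0$ for $1 \leq k<K$, $\pi_{k}^{(j)}=-kc_{k}$ for $k=K,K+1$, and
\[
\pi_{k}^{(j)}=-c_{K}\pi_{k-K}^{(j)}-c_{K+1}\pi_{k-K-1}^{(j)} \qquad (k>K+1) \; .
\]
The triangle inequality and~(\ref{six}) produce the bounds in Table~\ref{Table_sums}, which were
rounded up only at the end. Since $|c_{K}|+|c_{K+1}|<1$, a bound that holds for $K+1$ consecutive
values of $k$ holds for all later ones, so that the last column requires no computation beyond $k=24$.
The last row is a bound $B_{k}$ on the modulus of the expression in the large parentheses
in~(\ref{ck}).

\begin{table}[H]
\begin{center}
\small
\begin{tabular}{c|cccccccccc}
$k$ & 9 & 10 & 11 & 12 & 13 & 14 & 15 & 16 & 17--20 & $\geq 21$ \\ \hline
$|\pi_{k}^{(1)}|$ & 0.32 & 1.12 & 1.31 & 0.66 & 0.69 & 1.18 & 0.97 & 0.65 & 1.05 & 1.05 \\
$|\pi_{k}^{(2)}|$ & 0 & 0.41 & 0.35 & 0.08 & 0 & 0 & 0.12 & 0.15 & 0.07 & 0.07 \\
$|\pi_{k}^{(3)}|$ & 0 & 0 & 0 & 0 & 0 & 1.35 & 2.48 & 1.14 & 0 & 1.59 \\ \hline
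$B_{k}$ & 2.33 & 3.54 & 3.67 & 2.75 & 2.70 & 4.54 & 5.58 & 3.95 & 3.13 & 4.72 \\
\end{tabular}
\caption{Upper bounds on the power sums in~(\ref{ck}).}
\label{Table_sums}
\end{center}
\end{table}

We now prove by induction that $|c_{k}| \leq 3/8$ for $k \geq 9$. For $k \leq 16$ the sum over $\nu$ is
empty and $B_{k}/k \leq 0.372$. In general, for a given $\nu$, the intervals $[\nu k_{j},\nu d_{j}]$ are
disjoint, so that at most one $j$ contributes to~(\ref{ck}). Its contribution is a single term of a
binomial expansion, involving only coefficients $c_{i}$ with $9 \leq i<k$. The term with index $\nu$ is
therefore at most
\[
\theta_{\nu}=\frac{1}{\nu}\binom{\nu}{\lfloor \nu/2 \rfloor}\left(\frac{3}{8}\right)^{\nu}
\]
in modulus. Here $\theta_{2}<0.1407$, $\theta_{3}<0.0528$, $\theta_{4}<0.0297$, and
$\sum_{\nu \geq 5}\theta_{\nu} \leq \frac{5}{16}\sum_{\nu \geq 5}(3/4)^{\nu}/\nu<0.0423$. We obtain
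\[
|c_{k}| \leq
\begin{cases}
0.225+0.141 & \text{if $17 \leq k \leq 26$} \; , \\
0.175+0.194 & \text{if $27 \leq k \leq 35$} \; , \\
0.132+0.224 & \text{if $36 \leq k \leq 44$} \; , \\
0.105+0.266 & \text{if $k \geq 45$} \; ,
\end{cases}
\]
which is less than $3/8$ in every case. Together with~(\ref{six}), this shows that the moduli of the
nonleading coefficients of $T_{j}$ add up to less than $1$ for every $j \geq 1$. Hence
$r[T_{j}] \leq \rho[T_{j}] \leq 1$, as required. \qed
\vskip 0.25cm

\noindent {\bf Example 2.}
Both recursions can come to a halt after one level. Let $p(z)=(z-1)^{2}$, for which $r[p]=1$ and
$\rho[p]=1+\sqrt{2}$. The RS recursion gives $p_{1}=(z+2)p=z^{3}-3z+2$, and $\rho[p_{1}]=2=r[T_{0}]$,
so that $\rho[p_{j}]=2$ for all $j \geq 1$. The M recursion gives $p_{1}=z^{4}-4z+3$, whose Cauchy radius
is the positive root $x=1.784\ldots$ of $x^{4}=4x+3$. The next multiplier, $z^{4}+4z-3$, vanishes at $-x$,
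so that $\rho[p_{j}]=x$ for all $j \geq 1$. As $x>\sqrt{3}$, the inequality in part (2) of
Theorem~\ref{Theorem_loss} fails for $n=2$. We have not determined the smallest possible $n_{0}$.
\vskip 0.25cm

By Theorem~\ref{Theorem_limit}, the only obstacle to convergence to $r[p]$ is a multiplier with a zero
that is too large. It can be removed by splitting the multiplier~(\ref{TRS}) into several equal factors
with smaller zeros.

\begin{theorem}
\label{Theorem_damped}
Let $p$ be a monic scalar polynomial of degree $n$, other than $z^{n}$, and let
$m_{k}=\lceil 6n/k \rceil$. Set $p_{0}=p$ and, if $p_{j}(z)=z^{n_{j}}+az^{n_{j}-k}+\cdots$, where $a$ is
the first nonzero coefficient after the leading one, define
\[
p_{j+1}(z)=\left(z^{k}-\frac{a}{m_{k}}\right)^{m_{k}}p_{j}(z) \; .
\]
Then, for all $j \geq 0$,
\[
r[p]=r[p_{j}] \leq \rho[p_{j+1}] \leq \rho[p_{j}] \leq (3n+1)^{1/(j+1)}\,r[p] \; .
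\]
\end{theorem}
\prf
If $f=1+bw^{k}+O(w^{k+1})$ is a polynomial and $0 \leq \theta \leq 1$, then
\[
(1-\theta bw^{k})f=(1-\theta)f+\theta(1-bw^{k})f \; .
\]
By~(\ref{criterion}) and the theorem of Rahman and Schmeisser, the multiplier $z^{k}-\theta b$ therefore
does not increase the Cauchy radius. After $i<m_{k}$ of the factors $z^{k}-a/m_{k}$ have been applied to
$p_{j}$, the coefficient of $w^{k}$ is $b=a(1-i/m_{k})$, and the next factor is of this form with
$\theta=1/(m_{k}-i)$. Hence $\rho[p_{j+1}] \leq \rho[p_{j}]$. The last factor removes the coefficient, so
that the values $k_{j}$ of $k$ increase strictly, and $k_{j} \geq j+1$.

Scale $p$ so that $r[p]=1$; its power sums then satisfy $|s_{k}| \leq n$. Let $c_{k}=-a/m_{k}$ if $k$
occurs in the recursion, and $c_{k}=0$ otherwise. As in~(\ref{logid}),
$\sum m_{k}\log(1+c_{k}w^{k})=\sum s_{k}w^{k}/k$. With $y_{k}=km_{k}c_{k}$, this means that
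\begin{equation}
\label{yk}
y_{k}=s_{k}+\sum_{\nu | k, \; \nu \geq 2}(-1)^{\nu}\,y_{k/\nu}\,c_{k/\nu}^{\,\nu-1} \; .
\end{equation}
Assume that $|y_{i}| \leq 2n$ for all $i<k$. Since $im_{i} \geq 6n$, we then have $|c_{i}| \leq 1/3$ for
these $i$, and the moduli of the terms of the sum in~(\ref{yk}) add up to at most
$2n\sum_{\nu \geq 2}3^{1-\nu}=n$. Thus $|y_{k}| \leq 2n$. By induction, $|c_{k}| \leq 1/3$ for all $k$,
so that all added zeros lie in the unit disk and $r[p_{j}]=1$.

The coefficient of $w^{k}$ in $\log f_{j}=\log f_{0}+\sum_{i<k_{j}}m_{i}\log(1+c_{i}w^{i})$ vanishes for
$k<k_{j}$. For $k \geq k_{j}$, it is $-1/k$ times the right-hand side of~(\ref{yk}) with some terms of the
sum omitted, so that its modulus is at most $2n/k$. With $K=j+1$ and $t^{K}=1/(3n+1)$, we obtain
\[
\|\log f_{j}\|_{t} \leq \frac{2nt^{K}}{K(1-t)} \leq \frac{2nt^{K}}{1-t^{K}}=\frac{2}{3} \; .
\]
Therefore $\|f_{j}\|_{t} \leq e^{2/3}<2$, and $\rho[p_{j}] \leq 1/t$. \qed
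\vskip 0.25cm

\noindent {\bf Remarks.}
\begin{itemize}
\item
The number $n$ in $m_{k}$ is always the degree of the original polynomial. Once $k \geq 6n$, the
multiplier is~(\ref{TRS}) itself, so that fewer than $6n$ levels are damped. The reverse of the damped
multiplier imitates the zero-free factor $e^{-aw^{k}}$ of a Weierstrass product.
\item
The first multiplier has degree $6n$, and its order of magnitude cannot be reduced. A multiplier that
removes the second coefficient of $(z-1)^{n}$ has zeros with sum $-n$, so that they can lie in the
closed unit disk only if its degree is at least $n$.
\item
Bounds of other kinds that converge to $r[p]$ are known, e.g., those of Kalantari (see~\cite{Jin}).
Theorem~\ref{Theorem_damped} shows that convergence is also possible with multipliers that are built
from a single coefficient and never increase the Cauchy radius.
\end{itemize}

\end{document}
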